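\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Min}{Min}
\newcommand{\II}[1]{[\![#1]\!]}
\newcommand{\bisim}{\mathrel{\underline{\leftrightarrow}}}
\newcommand{\cmp}{\trianglerighteq}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hB}{\widehat{B}}

\begin{document}

\title{Three logics of belief on plausibility models:\\ short proofs of bisimulation characterisation\\ and relative expressivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plausibility models give a semantics to knowledge together with conditional belief, degrees of belief, and safe belief. Andersen, Bolander, van Ditmarsch and Jensen defined a bisimulation for these models and interpreted the last two modalities on the plausibility order as normalised by that bisimulation. For image-finite and preimage-finite models over infinitely many propositional symbols, they proved that bisimilarity coincides with modal equivalence in each of the three logics, that safe belief is strictly more expressive than conditional belief, and that degrees of belief are incomparable with both. We give short, self-contained proofs of these results. The method is to compare the plausibility of sets of worlds. Bisimilarity can be described by such comparisons, and each of the three logics determines them for definable sets. One induction and one Hennessy--Milner argument then serve all three logics and their combinations. The method also shows that a largest autobisimulation exists without the finiteness assumption, which those authors left open.
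\end{abstract}

\section{Introduction}

Orderings of worlds by plausibility are a standard tool in the study of conditionals and belief revision \cite{lewis,grove,spohn}. In dynamic epistemic logic every agent has such an ordering on each set of worlds that she cannot tell apart \cite{baltagsmets}. Three notions of belief can be read from it. A conditional belief concerns the most plausible worlds satisfying a condition. A belief of degree $n$ concerns the first $n+1$ layers of the ordering. A safe belief concerns the worlds at least as plausible as the actual one. The study of bisimulation for such models was begun by Demey \cite{demey}.

Ordinary bisimulation is too fine for conditional belief. Take one agent and worlds $w_0,w_1,w_2$ of strictly decreasing plausibility, with $p$ true only at $w_1$ and all other symbols false. The ordering distinguishes $w_2$ from $w_0$, since only $w_2$ is less plausible than a $p$-world. No formula of conditional belief distinguishes them. Andersen, Bolander, van Ditmarsch and Jensen \cite{abdj} therefore let a candidate bisimulation change the ordering: each world is promoted to the level of the most plausible world equivalent to it, and the back and forth conditions are tested afterwards. Here $w_2$ joins $w_0$. Degrees of belief and safe belief are interpreted on the ordering obtained in this way from the largest bisimulation.

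The main results of \cite{abdj} concern models in which an agent considers only finitely many worlds possible at a time, over an infinite supply of propositional symbols. The first is that bisimilarity is modal equivalence, in any of the three logics or any combination of them. The second determines the relative expressivity of these logics. We reprove both in full, as Theorems~\ref{thm:char} and~\ref{thm:expr}.

What makes the first result awkward is that the ordering changes with the bisimulation, while the semantics in turn depends on the ordering. We work with something that does not change. In the example, promotion reverses the order of $w_1$ and $w_2$, but the \emph{set} $\{w_0,w_2\}$, judged by its best member, is more plausible than $\{w_1\}$ both before and after. In general, promotion has no effect on comparisons between unions of equivalence classes. It follows that an equivalence relation is a bisimulation exactly when equivalent worlds have the same valuation and make the same such comparisons. This criterion mentions only the original ordering, and every modality is linked to it by a one-line equivalence.

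\paragraph*{Overview of content}
Section~\ref{sec:models} recalls the models and their bisimulations, proves the criterion, and deduces that a largest autobisimulation exists. Section~\ref{sec:language} recalls the logics. The characterisation theorem is proved in Section~\ref{sec:char} and the expressivity theorem in Section~\ref{sec:expr}. Section~\ref{sec:comparison} compares the proofs with earlier ones and records where their ingredients come from. The definitions of models, bisimulation, semantics and expressivity are those of \cite{abdj}. No result of that paper, or of any other, is assumed.

\section{Plausibility models and bisimulation}\label{sec:models}

For a preorder $\geq$ and a set $Y$, let $\Min_\geq Y=\{y\in Y\mid y'\geq y\text{ for all }y'\in Y\}$. A \emph{well-preorder} is a preorder for which $\Min_\geq Y\neq\emptyset$ whenever $Y$ is a non-empty subset of its domain. In particular it is total. Fix a countably infinite set $P$ of propositional symbols and a finite non-empty set $A$ of agents.

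\begin{definition}[Plausibility model]\label{def:model}
A \emph{plausibility model} $M=(W,\geq,V)$ consists of a non-empty set $W$ of worlds, a valuation $V:W\to 2^P$, and a relation $\geq_a$ on $W$ for each $a\in A$. For each $a$, the set $W$ is partitioned into \emph{$a$-cells}, and $\geq_a$ is a union of well-preorders, one on each $a$-cell. All cells are required to be finite.
\end{definition}

We read $w\geq_a v$ as `$v$ is at least as plausible as $w$', write $[w]_a$ for the $a$-cell of $w$, and abbreviate $\Min_{\geq_a}$ to $\Min_a$. Finiteness of the cells says that each $\geq_a$ is image-finite and preimage-finite. It is not used in this section.

Let $R$ be any binary relation on $W$. We write $[w]_R$ for the class of $w$ under the least equivalence relation containing $R$. Given $R$ and $a$, let $w^*$ denote any element of $\Min_a([w]_R\cap[w]_a)$, so that $w\geq_a w^*$ and $w^*\in[w]_R$. The \emph{derived relation} $\geq_a^R$ is given by
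\[
w\geq_a^R v\quad\text{iff}\quad w^*\geq_a v^*.
\]
The choices of $w^*$ and $v^*$ do not matter, since the minimal elements of a set are equally plausible. Like $\geq_a$, the derived relation is a total preorder on each $a$-cell and never links different cells. Its converse is written $\leq_a^R$.

\begin{definition}[Autobisimulation, bisimilarity]
A non-empty relation $R\subseteq W\times W$ is an \emph{autobisimulation} on $M$ if the following hold for every $(w,w')\in R$, every $a\in A$, and both $\rho={\geq_a^R}$ and $\rho={\leq_a^R}$:
\begin{description}
\item[{[atoms]}] $V(w)=V(w')$;
\item[{[forth]}] whenever $w\mathrel{\rho}v$, some $v'$ satisfies $w'\mathrel{\rho}v'$ and $(v,v')\in R$;
\item[{[back]}] whenever $w'\mathrel{\rho}v'$, some $v$ satisfies $w\mathrel{\rho}v$ and $(v,v')\in R$.
\end{description}
Pointed models are \emph{bisimilar}, written $(M,w)\bisim(M',w')$, if some autobisimulation on the disjoint union $M\sqcup M'$ contains $(w,w')$.
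\end{definition}

Our tool is Lewis's comparative possibility \cite{lewis}, applied to unions of equivalence classes.

\begin{definition}[Comparison, agreement]
For $U,Z\subseteq W$, put
\[
U\cmp_{a,w}Z\quad\text{iff}\quad\text{for each }u\in U\cap[w]_a\text{ there is a }z\in Z\text{ with }u\geq_a z.
\]
A set is \emph{$R$-closed} if it is a union of classes $[v]_R$. Worlds $w$ and $w'$ \emph{agree on $R$-closed sets} if $V(w)=V(w')$ and, for all $a\in A$ and all $R$-closed $U,Z$, we have $U\cmp_{a,w}Z$ iff $U\cmp_{a,w'}Z$.
\end{definition}

The comparison $U\cmp_{a,w}Z$ depends only on $U\cap[w]_a$ and $Z\cap[w]_a$. Note also that $U\cmp_{a,w}\emptyset$ iff $U\cap[w]_a=\emptyset$.

\begin{lemma}\label{lem:promote}
Let $R$ be a binary relation on $W$.
\begin{enumerate}
\item[(i)] For $u,z\in[w]_a$, we have $u\geq_a^R z$ iff $[u]_R\cmp_{a,w}[z]_R$.
\item[(ii)] For $R$-closed $U,Z$, we have $U\cmp_{a,w}Z$ iff for each $u\in U\cap[w]_a$ there is a $z\in Z$ with $u\geq_a^R z$.
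\end{enumerate}
\end{lemma}
\begin{proof}
Both sides of (i) say that $u^*\geq_a z^*$. For (ii), let $u\in U\cap[w]_a$, so that also $u^*\in U\cap[w]_a$. If $U\cmp_{a,w}Z$, then $u^*\geq_a z\geq_a z^*$ for some $z\in Z$, and so $u\geq_a^R z$. Conversely, if $u\geq_a^R z$ with $z\in Z$, then $u\geq_a u^*\geq_a z^*$ and $z^*\in Z$.
\end{proof}

\begin{lemma}\label{lem:criterion}
\leavevmode
\begin{enumerate}
\item[(i)] If $R$ is an autobisimulation, then $R$-related worlds agree on $R$-closed sets.
\item[(ii)] If $R$ is an equivalence relation on $W$ and $R$-related worlds agree on $R$-closed sets, then $R$ is an autobisimulation.
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts the condition on valuations is just [atoms]. Let $(w,w')\in R$.

(i) Suppose that $U\cmp_{a,w}Z$ for $R$-closed $U,Z$, and let $u'\in U\cap[w']_a$. As $u'$ and $w'$ are $\geq_a^R$-comparable, [back] gives a $u\in[w]_a$ with $(u,u')\in R$, and so $u\in U$. Lemma~\ref{lem:promote}(ii) gives a $z\in Z$ with $u\geq_a^R z$. Now [forth] for $(u,u')$ gives a $z'$ with $u'\geq_a^R z'$ and $(z,z')\in R$, and so $z'\in Z$. Hence $U\cmp_{a,w'}Z$, by Lemma~\ref{lem:promote}(ii). The converse implication is symmetric.

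(ii) Let $v\in[w]_a$. The comparison $[v]_R\cmp_{a,w}\emptyset$ fails, so it fails at $w'$ too, and there is a $v'\in[v]_R\cap[w']_a$. Since $[w]_R=[w']_R$ and $[v]_R=[v']_R$, Lemma~\ref{lem:promote}(i) and agreement yield
\[
w\geq_a^R v\ \text{ iff }\ w'\geq_a^R v',\qquad\text{and}\qquad v\geq_a^R w\ \text{ iff }\ v'\geq_a^R w'.
\]
This proves [forth], and [back] follows because $R$ is symmetric.
\end{proof}

\begin{proposition}\label{prop:largest}
Every plausibility model has a largest autobisimulation, and it is an equivalence relation. This remains true if infinite cells are allowed in Definition~\ref{def:model}.
\end{proposition}
\begin{proof}
Let $R$ be the least equivalence relation on $W$ containing all autobisimulations. If $S$ is an autobisimulation, every $R$-closed set is $S$-closed, so $S$-related worlds agree on $R$-closed sets by Lemma~\ref{lem:criterion}(i). Agreement on $R$-closed sets is thus an equivalence relation containing all autobisimulations, and hence it contains $R$. By Lemma~\ref{lem:criterion}(ii), $R$ is an autobisimulation.
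\end{proof}

\begin{definition}[Normal plausibility relation]
The \emph{normal plausibility relation} $\succeq_a$ of $M$ is $\geq_a^R$, where $R$ is the largest autobisimulation on $M$.
\end{definition}

\section{Logical language and semantics}\label{sec:language}

\begin{definition}[Logical language]
With $p\in P$, $a\in A$ and $n\in\mathbb N$, the language $L^{CDS}$ is generated by
\[
\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid K_a\phi\mid B_a^\phi\phi\mid B_a^n\phi\mid\Box_a\phi.
\]
The letters $C$, $D$ and $S$ name conditional belief $B_a^\psi$, degrees of belief $B_a^n$, and safe belief $\Box_a$. For non-empty $X\subseteq\{C,D,S\}$, the fragment $L^X$ has the knowledge modalities $K_a$ and the modalities named in $X$.
\end{definition}

The dual modalities are written $\hK_a$, $\hB_a^\psi$, $\hB_a^n$ and $\Diamond_a$; for instance, $\hB_a^\psi\phi$ is $\neg B_a^\psi\neg\phi$.

The relation $\succeq_a$ divides each $a$-cell into finitely many layers of equally plausible worlds. Number them $0,1,\dots,m$, starting from the most plausible, and let the \emph{degree} $d_a(v)$ be the number of the layer containing $v$. Within a cell, $u\succeq_a v$ iff $d_a(u)\geq d_a(v)$. The set $\{v\in[w]_a\mid d_a(v)\leq n\}$ is the sphere written $\Min_a^n[w]_a$ in \cite{abdj}.

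\begin{definition}[Satisfaction relation]
Write $\II\phi=\{w\in W\mid M,w\models\phi\}$. We have $M,w\models p$ iff $p\in V(w)$, the Boolean clauses are the usual ones, and
\[
\begin{array}{lcl}
M,w\models K_a\phi&\text{iff}&[w]_a\subseteq\II\phi,\\[2pt]
M,w\models B_a^\psi\phi&\text{iff}&\Min_a(\II\psi\cap[w]_a)\subseteq\II\phi,\\[2pt]
M,w\models B_a^n\phi&\text{iff}&\{v\in[w]_a\mid d_a(v)\leq n\}\subseteq\II\phi,\\[2pt]
M,w\models\Box_a\phi&\text{iff}&\{v\mid w\succeq_a v\}\subseteq\II\phi.
\end{array}
\]
We write $(M,w)\equiv^X(M',w')$ if the two pointed models satisfy the same formulas of $L^X$.
\end{definition}

Conditional belief uses the original ordering, whereas degrees of belief and safe belief use the normal one. The latter is defined from the whole model, so invariance under disjoint unions needs a check.

\begin{lemma}\label{lem:union}
A world of $M$ satisfies the same formulas in $M$ as in $M\sqcup M'$.
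\end{lemma}
\begin{proof}
The cells of worlds of $M$ lie inside $W$. So, on $W$, a derived relation depends only on how the equivalence classes partition $W$, and the back and forth witnesses for a pair in $W\times W$ lie in $W$. Hence the largest autobisimulation on $M$ is an autobisimulation on $M\sqcup M'$, and the largest one on $M\sqcup M'$ restricts to an autobisimulation on $M$. The two therefore coincide on $W$, and so do the normal plausibility relations. The lemma follows by induction on formulas.
\end{proof}

\section{Bisimulation characterisation for $L^C$, $L^D$ and $L^S$}\label{sec:char}

Fix a plausibility model $M$ with largest autobisimulation $R$. Following Spohn \cite{spohn}, we extend degrees to sets. The \emph{rank} of $U\subseteq W$ is
\[
\kappa_{a,w}(U)=\min\{d_a(u)\mid u\in U\cap[w]_a\},\qquad\text{where }\min\emptyset=\infty.
\]
We write $\kappa_{a,w}(\phi)$ for $\kappa_{a,w}(\II\phi)$.

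\begin{lemma}\label{lem:rank}
Let $U$ and $Z$ be $R$-closed.
\begin{enumerate}
\item[(i)] $U\cmp_{a,w}Z$ iff $\kappa_{a,w}(U)\geq\kappa_{a,w}(Z)$.
\item[(ii)] If $(w,w')\in R$, then $\kappa_{a,w}(U)=\kappa_{a,w'}(U)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) restates Lemma~\ref{lem:promote}(ii) in terms of degrees. For (ii), note that $R$-related worlds of one cell have the same degree, so $\kappa_{a,w}([v]_R)=d_a(v)$ for $v\in[w]_a$. The finite ranks of $R$-closed sets are therefore $0,1,\dots,m$, without gaps. By (i), ranks can now be recovered from comparisons. The rank of $U$ is $\infty$ if $U\cmp_{a,w}\emptyset$. Otherwise it is the largest $n$ for which there is a strictly $\cmp_{a,w}$-descending sequence $U,U_1,\dots,U_n$ of $R$-closed sets. By Lemma~\ref{lem:criterion}(i) these comparisons are the same at $w$ and at $w'$.
\end{proof}

\subsection{From bisimilarity to modal equivalence}

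Every modality is a statement about ranks.

\begin{lemma}\label{lem:modalities}
Suppose that $\II\phi$ and $\II\psi$ are $R$-closed, and write $\kappa=\kappa_{a,w}$. Then
\[
\begin{array}{lcl}
M,w\models\hK_a\phi&\text{iff}&\kappa(\phi)<\infty,\\[2pt]
M,w\models\hB_a^n\phi&\text{iff}&\kappa(\phi)\leq n,\\[2pt]
M,w\models\Diamond_a\phi&\text{iff}&\kappa(\phi)\leq\kappa([w]_R),\\[2pt]
M,w\models\hB_a^\psi\phi&\text{iff}&\kappa(\psi\wedge\phi)\leq\kappa(\psi)<\infty.
\end{array}
\]
\end{lemma}
\begin{proof}
The first three lines are the semantic clauses, since $\kappa([w]_R)=d_a(w)$. For the last, some $\geq_a$-minimal $\psi$-world of $[w]_a$ satisfies $\phi$ iff $[w]_a$ contains a $\psi$-world and $\II\psi\cmp_{a,w}\II{\psi\wedge\phi}$. Now apply Lemma~\ref{lem:rank}(i).
\end{proof}

\begin{proposition}\label{prop:invariance}
For every $\phi\in L^{CDS}$, the set $\II\phi$ is $R$-closed.
\end{proposition}
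\begin{proof}
We use induction on $\phi$. Propositional symbols are covered by [atoms], and Boolean combinations of $R$-closed sets are $R$-closed. For a modal formula, the induction hypothesis allows us to apply Lemma~\ref{lem:modalities}. If $(w,w')\in R$, each right-hand side there has the same truth value at $w$ and $w'$, by Lemma~\ref{lem:rank}(ii) and $[w]_R=[w']_R$.
\end{proof}

\subsection{From modal equivalence to bisimilarity}

By Proposition~\ref{prop:invariance}, Lemmas~\ref{lem:rank} and~\ref{lem:modalities} apply to the truth sets of all formulas. We can therefore go the other way, and recover comparisons from any one of the three kinds of belief.

\begin{lemma}\label{lem:define}
For all $\phi,\psi\in L^{CDS}$, each of the following is equivalent to $\II\phi\cmp_{a,w}\II\psi$:
\begin{enumerate}
\item[(C)] $M,w\models\hK_a\phi\to\hB_a^{\phi\vee\psi}\psi$;
\item[(D)] $M,w\models\hB_a^n\phi\to\hB_a^n\psi$ for every $n\in\mathbb N$;
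\item[(S)] $M,w\models K_a(\phi\to\Diamond_a\psi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\kappa=\kappa_{a,w}$ and use Lemma~\ref{lem:modalities}. Condition (C) says that $\kappa(\phi)=\infty$ or $\kappa(\psi)\leq\min(\kappa(\phi),\kappa(\psi))$. Condition (D) says that $\kappa(\phi)\leq n$ implies $\kappa(\psi)\leq n$, for every $n$. Condition (S) says that $\kappa(\psi)\leq d_a(v)$ for every $v\in\II\phi\cap[w]_a$. Each is equivalent to $\kappa(\phi)\geq\kappa(\psi)$, and Lemma~\ref{lem:rank}(i) finishes the proof.
\end{proof}

\begin{proposition}\label{prop:hm}
For non-empty $X\subseteq\{C,D,S\}$, the relation $Q=\{(w,w')\mid(M,w)\equiv^X(M,w')\}$ is an autobisimulation on $M$.
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:criterion}(ii) to the equivalence relation $Q$. Let $(w,w')\in Q$; then $V(w)=V(w')$. Let $a\in A$, let $U,Z$ be $Q$-closed, and consider the finite set $F=[w]_a\cup[w']_a$. For $u\in F\cap U$ and $v\in F\setminus U$ we have $(u,v)\notin Q$, so some $\delta_{u,v}\in L^X$ is true at $u$ and false at $v$. The formula
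\[
\phi=\bigvee_{u\in F\cap U}\ \bigwedge_{v\in F\setminus U}\delta_{u,v}
\]
satisfies $\II\phi\cap F=U\cap F$, where empty disjunctions are $\bot$ and empty conjunctions are $\top$. Likewise some $\psi\in L^X$ satisfies $\II\psi\cap F=Z\cap F$. Then
\[
U\cmp_{a,w}Z\quad\text{iff}\quad\II\phi\cmp_{a,w}\II\psi\quad\text{iff}\quad\II\phi\cmp_{a,w'}\II\psi\quad\text{iff}\quad U\cmp_{a,w'}Z.
\]
The middle step holds by Lemma~\ref{lem:define}, because the condition named by any letter of $X$ involves only formulas of $L^X$.
\end{proof}

\begin{theorem}[Bisimulation characterisation]\label{thm:char}
Let $(M,w)$ and $(M',w')$ be pointed plausibility models, with finite cells as in Definition~\ref{def:model}. For every non-empty $X\subseteq\{C,D,S\}$,
\[
(M,w)\bisim(M',w')\quad\text{iff}\quad(M,w)\equiv^X(M',w').
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:union} we may evaluate formulas in $M\sqcup M'$. On that model the largest autobisimulation is contained in $L^X$-equivalence by Proposition~\ref{prop:invariance}, and contains it by Proposition~\ref{prop:hm}.
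\end{proof}

\section{Expressivity}\label{sec:expr}

\begin{definition}
Two formulas are \emph{equivalent} if they hold at the same pointed plausibility models. We write $L\leqq L'$ if every formula of $L$ has an equivalent in $L'$. We write $L<L'$ if $L\leqq L'$ but not $L'\leqq L$, and $L\bowtie L'$ if neither holds.
\end{definition}

All our counterexamples have the same form. For pairwise distinct $t_0,\dots,t_m\subseteq P$, the \emph{chain} $\langle t_0,\dots,t_m\rangle$ is the model with worlds $0,\dots,m$ and valuation $V(i)=t_i$ in which every $\geq_a$ is the usual order $\geq$. By [atoms] its largest autobisimulation is the identity. Hence $\succeq_a$ is also $\geq$, and $d_a(i)=i$. Below, $a$ is a fixed agent and $p,r$ are distinct symbols.

\subsection{Expressivity of safe belief}

\begin{proposition}\label{prop:CtoS}
$L^{CS}\leqq L^S$ and $L^{CDS}\leqq L^{DS}$.
\end{proposition}
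\begin{proof}
By Lemmas~\ref{lem:rank}(i), \ref{lem:modalities} and~\ref{lem:define}, the formula $\hB_b^\psi\phi$ is equivalent to
\[
\hK_b\psi\wedge K_b\bigl(\psi\to\Diamond_b(\psi\wedge\phi)\bigr)
\]
for every agent $b$ and all $\phi,\psi\in L^{CDS}$. Use this to remove the conditional belief modalities, innermost first.
\end{proof}

\begin{proposition}\label{prop:S}
No formula of $L^{CD}$ is equivalent to $\Diamond_a p$.
\end{proposition}
\begin{proof}
Given $\chi\in L^{CD}$, choose a symbol $q\neq p$ not occurring in $\chi$, and consider $\langle\emptyset,\{p\},\{q\}\rangle$. Each agent has a single cell, so a formula beginning with a modality of $L^{CD}$ is true everywhere or nowhere. As $\chi$ is a Boolean combination of such formulas and of symbols other than $q$, it has the same truth value at $0$ and at $2$. But $\Diamond_a p$ is false at $0$ and true at $2$.
\end{proof}

\subsection{Expressivity of degrees of belief}

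\begin{proposition}\label{prop:D}
No formula of $L^S$ is equivalent to $B_a^1\neg p$.
\end{proposition}
\begin{proof}
Given $\chi\in L^S$, choose a symbol $q\neq p$ not occurring in $\chi$. Let $M=\langle\emptyset,\{q\},\{p\}\rangle$ and $M'=\langle\emptyset,\{p\}\rangle$, and put $f(0)=f(1)=0$ and $f(2)=1$. The map $f$ preserves all symbols other than $q$, is onto, and maps $\{j\mid j\leq i\}$ onto $\{j\mid j\leq f(i)\}$. These three facts give the atomic, knowledge and safe belief steps of an induction showing that $M,i\models\theta$ iff $M',f(i)\models\theta$, for all $i$ and all subformulas $\theta$ of $\chi$. So $\chi$ has the same truth value at $(M,0)$ and $(M',0)$, whereas $B_a^1\neg p$ holds only at the former.
\end{proof}

\begin{proposition}\label{prop:C}
No formula of $L^D$ is equivalent to $B_a^p r$.
\end{proposition}
\begin{proof}
Given $\chi\in L^D$, let $k$ bound the degrees occurring in $\chi$, and take distinct symbols $q_0,\dots,q_k$ other than $p$ and $r$. Let
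\[
M=\langle\{q_0\},\dots,\{q_k\},\{p,r\},\{p\}\rangle,\qquad M'=\langle\{q_0\},\dots,\{q_k\},\{p\},\{p,r\}\rangle.
\]
The bijection $f$ from $M$ to $M'$ that exchanges $k+1$ with $k+2$ and fixes the other worlds preserves valuations. In both models each modality of $\chi$ ranges either over all worlds or over $\{0,\dots,n\}$ with $n\leq k$, and $f$ maps these sets onto themselves. By induction, $M,i\models\theta$ iff $M',f(i)\models\theta$, for all $i$ and all subformulas $\theta$ of $\chi$. So $\chi$ has the same truth value at $(M,0)$ and $(M',0)$, whereas $B_a^p r$ holds only at the former.
\end{proof}

\subsection{The relative expressive power}

\begin{theorem}[Relative expressivity]\label{thm:expr}
Let $X,Y\subseteq\{C,D,S\}$ be non-empty. Put $\overline Y=Y\cup\{C\}$ if $S\in Y$, and $\overline Y=Y$ otherwise. On plausibility models with finite cells over the infinite set $P$,
\[
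L^X\leqq L^Y\quad\text{iff}\quad X\subseteq\overline Y.
\]
In particular, $L^C<L^S$, $L^C\bowtie L^D$ and $L^D\bowtie L^S$.
\end{theorem}
\begin{proof}
If $X\subseteq\overline Y$, then $L^X\subseteq L^{\overline Y}\leqq L^Y$ by Proposition~\ref{prop:CtoS}. Otherwise some letter of $X$ is missing from $\overline Y$. If it is $S$, then $L^Y\subseteq L^{CD}$ and Proposition~\ref{prop:S} applies. If it is $D$, then $L^Y\subseteq L^{CS}\leqq L^S$ and Proposition~\ref{prop:D} applies. If it is $C$, then $Y=\{D\}$ and Proposition~\ref{prop:C} applies. In each case some formula of $L^X$ has no equivalent in $L^Y$.
\end{proof}

Lemma~\ref{lem:define} helps to explain why the two theorems are compatible. Degrees of belief capture a comparison by infinitely many formulas together. That suffices for modal equivalence, but a translation would need a single formula.

\section{Comparison with earlier work}\label{sec:comparison}

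\paragraph*{Bisimulation}
Theorem~\ref{thm:char} comprises Theorems~1--3 and Corollary~1 of \cite{abdj}. The proof there has three separate invariance arguments and a Hennessy--Milner argument for $L^C$, to which the other two converses are reduced by translation. For $L^D$ the translation depends on the model and the world. Two further inductions are needed to show that it preserves truth and that it is the same at modally equivalent worlds. In our proof Lemma~\ref{lem:criterion} disposes of the back and forth conditions before any logic is introduced. Propositions~\ref{prop:invariance} and~\ref{prop:hm} then treat all the logics together, and line (D) of Lemma~\ref{lem:define} takes the place of the translation into $L^D$.

In \cite{abdj} the largest autobisimulation is obtained from the characterisation for $L^C$, and so only for finite cells. Footnote~2 of that paper leaves its existence open in general. Proposition~\ref{prop:largest} settles this for arbitrary well-preordered cells.

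Two other Hennessy--Milner theorems for conditional belief are closely related. Demey \cite{demey} proves one for a bisimulation whose clauses quantify over formulas. Baltag and Cin\`a \cite{baltagcina} prove one for conditional modalities interpreted by selection functions, and apply it to multi-agent plausibility models. Both use notions of bisimulation different from the one studied here, and Theorem~\ref{thm:char} must in addition deal with two modalities whose semantics depends on the largest autobisimulation.

The tools we use are known. The comparison of propositions by their best worlds, and its interdefinability with conditionals, which underlies line (C), are due to Lewis \cite{lewis}. The formula in line (S) is used by Boutilier \cite{boutilier} for the unnormalised ordering, and ranks are Spohn's \cite{spohn}. Testing a relation on its closed sets, and defining those sets on a finite part of the model, is the method of Hansen, Kupke and Pacuit \cite{hkp} for neighbourhood structures, recently applied to bundled modalities by Ding and Yang \cite{dingyang}. It adapts the argument of Hennessy and Milner \cite{hm}. The proof of Proposition~\ref{prop:largest} follows the usual construction of the largest congruence of a coalgebra \cite{aczelmendler}. What we add is that the bisimulation of \cite{abdj} fits this pattern (Lemma~\ref{lem:criterion}), and that the same comparisons govern the normalised modalities (Lemmas~\ref{lem:rank}--\ref{lem:define}).

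\paragraph*{Expressivity}
Theorem~\ref{thm:expr} gives Theorem~4 of \cite{abdj} together with the full hierarchy of Section~5.3 there. The definability of conditional belief from knowledge and safe belief is known for the unnormalised semantics \cite{baltagsmets,demey} and is proved for the present one in \cite{abdj}. Our counterexamples are adapted from \cite{abdj}, as is the use of a fresh symbol to keep two worlds apart. The models in Proposition~\ref{prop:C} are theirs up to renaming, and those in Proposition~\ref{prop:D} differ only in the valuation. The main saving is in Proposition~\ref{prop:S}: comparing two worlds of one model removes their induction over a pair of models, with its case distinction on degrees.

\end{document}
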